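\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm E}

\begin{document}

\title{Limits to the Improvement of a Sequential\\ Stopping Rule for Monte Carlo Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative-binomial Monte Carlo estimates a probability $p$ from $N/p$ realizations on average. For $N\geq3$ and a range of relative intervals $[p/\mu_2,\,p\mu_1]$, Mendo and Hernando bounded the probability of missing the interval on each side, for all $p$. This paper studies how many realizations can be saved on average, as $p\to0$, by an arbitrary, possibly randomized, sequential procedure that keeps both bounds. For every interval in that range with $\mu_1=\mu_2$, the supremum of the savings that can be sustained for all small $p$ is shown to be an explicit constant, smaller than $N-1$. For general intervals in the range, a criterion is given that, apart from ties, decides whether the sustainable saving is bounded. Asymmetric intervals are constructed for which it grows with any prescribed exponent between $0$ and $1$ in $1/p$.
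\end{abstract}

\section{Introduction}

The cost of estimating the probability $p$ of a rare event $H$ by simulation is set by the number of independent realizations that must be run. Negative-binomial Monte Carlo (NBMC) \cite{Mendo06}, a form of inverse sampling \cite{Haldane45}, stops at the realization\footnote{Bold symbols are random variables, $x^+=\max\{x,0\}$, and $C$ stands for a positive constant that may change from one appearance to the next.} $\va n$ in which $H$ occurs for the $N$-th time, $N\geq3$, and returns $\hat{\va p}=(N-1)/\va n$. Its average cost is $N/p$. Given $\mu_1,\mu_2>1$, let
\[
c_1=\Pr[\hat{\va p}>p\mu_1],\qquad c_2=\Pr[\hat{\va p}<p/\mu_2],
\]
and put $a=(N-1)/\mu_1$, $b=(N-1)\mu_2$. As $p\to0$ these error probabilities tend to\footnote{We write $\phi_j(x)=x^je^{-x}/\Gamma(j+1)$ and $\gamma(j,x)=\int_0^x\phi_{j-1}(y)\,dy$ for $j>0$. In addition, $\gamma(0,x)=1$ for $x>0$ and $\gamma(0,0)=0$. Thus $\gamma(j,x)=\gamma(j+1,x)+\phi_j(x)$ for $j\geq0$, $x>0$.} $\bar c_1=\gamma(N,a)$ and $\bar c_2=1-\gamma(N,b)$. Mendo and Hernando \cite[Proposition 1 and its proof]{Mendo08} showed that
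\begin{equation}\label{eq:valid}
c_1\leq\bar c_1,\quad c_2\leq\bar c_2\qquad\text{for all }p\in(0,1),
\end{equation}
in fact with strict inequalities, whenever
\begin{equation}\label{eq:range}
a\leq a_0=N-\tfrac12-\sqrt{N-\tfrac12},\qquad b\geq N+\sqrt N.
\end{equation}
Hence $\hat{\va p}/\mu_1$ and $\hat{\va p}\mu_2$ are one-sided confidence limits of guaranteed level, and the confidence $c=1-c_1-c_2$ is at least $\bar c=1-\bar c_1-\bar c_2$.

How many of the $N/p$ realizations does \eqref{eq:valid} really require? The optimality results in \cite{Mendo10,Mendo12} allow any estimator, but keep the stopping rule fixed. The lower bounds of Dagum et al.\ \cite{Dagum00} and Huber \cite{Huber13}, for two-sided relative error, allow any stopping rule, but leave a multiplicative gap, of about $10$ in \cite{Huber13}. Invariance arguments of the kind in \cite{Kiefer57} address the coefficient of $1/p$. In the other direction, the normal approximation suggests that $N(1-p)/p$ realizations should suffice. Huber \cite{Huber22} approaches this factor $1-p$ as the margin and the error probability tend to $0$. The term that follows $N/p$ at a fixed accuracy does not seem to have been determined.

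The following results are obtained here, for intervals satisfying \eqref{eq:range}:
\begin{itemize}
\item If $\mu_1=\mu_2$, the average number of realizations that can be saved for all small $p$, subject to \eqref{eq:valid}, has an explicit supremum $D<N-1$. The lower bound on the cost is therefore sharp including its additive constant.
\item The same formula for $D$ applies to every interval if the procedure may never run longer than NBMC. Without this restriction, the optimum saving can grow with any exponent in $[0,1]$ as a function of $1/p$, depending on $N$, $\mu_1$, $\mu_2$.
\item If one estimate must have confidence $\bar c$ for all the intervals at once, as that of NBMC does, no realization can be saved.
\end{itemize}
The first two results concern the pair of bounds \eqref{eq:valid}. The weaker requirement $c\geq\bar c$ for a single interval is not treated. Section \ref{sec:result} states and proves the results, Section \ref{sec:concl} concludes, and the Appendix contains four lemmas.

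\section{Result}\label{sec:result}

A \emph{procedure} consists of a stopping rule that terminates almost surely for each $p\in(0,1)$ and a real-valued estimate $\hat{\va p}$. Both may use auxiliary random numbers. Let $\va t$ be its number of realizations and $\va k$ the number of occurrences of $H$ among them. The procedure is \emph{valid} if it satisfies \eqref{eq:valid}, and \emph{curtailed} if $\va t\leq\va n$. Its \emph{saving} is $S(p)=N/p-\E[\va t]$. By Wald's identity,
\begin{equation}\label{eq:uv}
pS=u-v,\qquad u(p)=\E[(N-\va k)^+],\quad v(p)=\E[(\va k-N)^+].
\end{equation}

Define
\[
M=\mu_1\mu_2=\frac ba,\quad \alpha=\frac{\ln M}{M-1},\quad \lambda=\frac{e^{b-a}}{M^N},\quad x_k=(a+(k-N)\alpha)^+,
\]
and note that $\lambda M\phi_{N-1}(b)=\phi_{N-1}(a)$. For $\sigma\in[0,1]$ and integers $k\geq\sigma$, let
\begin{align}
R_\sigma(k)&=\gamma(k-\sigma,x_k)+\lambda M^\sigma[1-\gamma(k-\sigma,Mx_k)],\notag\\
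r_\sigma(k)&=R_\sigma(k)-R_\sigma(k+1)
=\int_{x_k}^{x_{k+1}}\phi_{k-\sigma}(x)\left(e^{(M-1)(x_{k+1}-x)}-1\right)dx.\label{eq:r}
\end{align}
The integral form follows from the recurrence for $\gamma$, because $\phi_{k-\sigma}(x_k)=\lambda M^\sigma\phi_{k-\sigma}(Mx_k)$ if $x_k>0$. Finally, let
\begin{gather}
r_\sigma^-=\min_{\sigma\leq k<N}\frac{R_\sigma(k)-R_\sigma(N)}{N-k},\qquad
r_\sigma^+=\max_{k>N}\frac{R_\sigma(N)-R_\sigma(k)}{k-N},\label{eq:rpm}\\
\Delta=\tfrac12(b-a)\phi_{N-1}(a),\qquad D=\Delta/r_1^-.\label{eq:D}
\end{gather}
These quantities describe a modification of NBMC in a fraction of the runs proportional to $p^\sigma$. In terms of $c_1+\lambda M^\sigma c_2$, the lowest price per omitted occurrence is $r_\sigma^-$, and the highest gain per added occurrence is $r_\sigma^+$.

The quotients in \eqref{eq:rpm} are averages of consecutive terms $r_\sigma(k)$. Since $r_\sigma(N-1)>0$, we have $r_\sigma^->0$. Since $r_\sigma(k)\leq\max_x\phi_{k-\sigma}(x)$, which tends to $0$ uniformly as $k\to\infty$, the maximum $r^+_\sigma$ is attained and is continuous in $\sigma$ and $a$. The minimum $r_\sigma^-$ is continuous in $a$ and in $\sigma>0$, and lower semicontinuous at $\sigma=0$, where the term $k=0$ is added.

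\begin{proposition}\label{prop:main}
Let $N\geq3$ and assume \eqref{eq:range}.
\begin{itemize}
\item[(a)] For every $D'\in(0,D)$ there is a valid curtailed procedure with $\lim_{p\to0}S(p)=D'$.
\item[(b)] A valid procedure satisfies $\liminf_{p\to0}S(p)\leq D$ if it is curtailed, or if
\begin{equation}\label{eq:cond}
r_\sigma^->r_\sigma^+\qquad\text{for all }\sigma\in[0,1].
\end{equation}
In either case, if $S(p)\geq0$ for all small $p$, then $S(p)=O(1)$ and $\Pr[\va k\neq N]=O(p)$ as $p\to0$.
\item[(c)] If $\mu_1=\mu_2=1+m$, then \eqref{eq:cond} holds, $D=\Delta/r_1(N-1)$, and
\begin{equation}\label{eq:Dbounds}
N-2-\tfrac12(N-1)m^2<D<N-1.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $k$ attain the minimum $r_1^-$, let $\kappa=D'/(N-k)$, and let $\va n_k$ be the realization in which $H$ occurs for the $k$-th time. Take $\va z$ uniform on $(0,1)$, as in Stevens' randomized confidence limits \cite{Stevens50}, and a real $\beta$ to be fixed below. For an integer $T>\kappa N+|\beta|+1$, define a procedure $\Pi_T$ as follows.
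\begin{itemize}
\item If $\va n_k\leq T$, it acts as NBMC.
\item If $\va n_k>T$, it stops early, at $\va n_k$, with probability $\kappa(k-1)/(\va n_k-1)$ when $k\geq2$. When $k=1$ this probability is instead $\kappa/T$ for $\va n_1\leq2T$ and $0$ otherwise. After an early stop it returns $\mu_1x_k/\va n_k$.
\item If $\va n_k>T$ and there is no early stop, it stops at $\va n$ and returns $(N-1)/(\va n+\beta-\va z)$.
\end{itemize}
For $k\geq2$, an early stop at realization $t>T$ has probability $\kappa p\Pr[\va n_{k-1}=t-1]$. For $k=1$ and $T<t\leq2T$ it has probability $\kappa p(1-p)^{t-1}/T$. In both cases the total probability is at most $\kappa p$, and equals $\kappa p(1+o(1))$ as $pT\to0$. Thus $S(p)\to\kappa(N-k)=D'$. Moreover, conditionally on an early stop, $p\va n_k$ and $p\va n$ tend as $pT\to0$ to gamma variables of shapes $k-1$ and $N-1$, where shape $0$ means the constant $0$. The error probabilities of $\Pi_T$ have three properties.

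First, they equal those of NBMC if $pT\geq y_2=b+|\beta|+1$. Indeed, all the estimates involved are then below $p/\mu_2$ on the event $\va n_k>T$.

Second, they always differ from those of NBMC by at most $Cp$, with $C$ independent of $T$. A difference requires an early stop, or that $\va n$ lie within $|\beta|+1$ of $a/p$ or $b/p$, and each value of $\va n$ has probability at most $p$.

Third, $c_i=\bar c_i+p(e_i+o(1))$ as $pT\to0$, with
\begin{align*}
e_1&=\phi_{N-1}(a)\left(\tfrac{a-N+1}2-\beta\right)+\kappa[\gamma(k-1,x_k)-\gamma(N-1,a)],\\
e_2&=-\phi_{N-1}(b)\left(\tfrac{b-N+1}2-\beta\right)+\kappa[\gamma(N-1,b)-\gamma(k-1,Mx_k)].
\end{align*}
The first terms come from the events $\va n+\beta-\va z<a/p$ and $\va n+\beta-\va z>b/p$, by Lemma \ref{lem:exp} and $\E\lfloor x+\va z\rfloor=x$. The second terms are the correction for early stops. The omission of $\beta-\va z$ when $\va n_k\leq T$ contributes at most $Cp\Pr[\va n_k\leq T]\leq Cp^2T$.

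Now $e_1+\lambda Me_2=-\Delta+D'r_1^-<0$ for every $\beta$, so $\beta$ can be chosen to make both $e_i$ negative. For NBMC itself, Lemma \ref{lem:exp} gives
\begin{align*}
c_1&\leq\bar c_1-\tfrac p2(N-1-a)\phi_{N-1}(a)+O(p^2),\\
c_2&\leq\bar c_2-\tfrac p2(b-N-1)\phi_{N-1}(b)+O(p^2),
\end{align*}
where $a<N-1$ and $b>N+1$ by \eqref{eq:range}. Hence there are $\zeta,p_0>0$ and $y_1\in(0,y_2)$, independent of $T$, such that $\Pi_T$ has $c_i\leq\bar c_i-\zeta p$ whenever $p<p_0$ and $pT\notin[y_1,y_2]$. By \eqref{eq:valid} and the second property, it always has $c_i\leq\bar c_i+Cp$.

Take $J\geq1+C/\zeta$ thresholds with $T_1\geq y_2/p_0$ and $T_{i+1}/T_i>y_2/y_1$, and run one of the $\Pi_{T_i}$ chosen uniformly at random. For $p\geq p_0$ the error probabilities are those of NBMC. For $p<p_0$ at most one $pT_i$ lies in $[y_1,y_2]$, and its excess is offset by the other $J-1$ terms. The mixture is therefore valid.

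(b) We may assume $S\geq0$ on some interval $(0,Mp_0]$ with $Mp_0<1$, since otherwise $\liminf S\leq0$. Let $\sigma_0\in(0,1]$, and suppose that the procedure is curtailed or that $r_\sigma^->r_\sigma^+$ on $[0,\sigma_0]$. We first show that
\begin{equation}\label{eq:u}
u(p)=O(p^{\sigma_0}).
\end{equation}
Take $\varepsilon$, $\eta$ and the notation $\langle\cdot\rangle$ from Lemma \ref{lem:key}, and choose $\theta\in(0,\eta/2]$ with $\sigma_0/\theta$ an integer. Assume $u=O(p^\sigma)$ for some $\sigma\in[0,\sigma_0-\theta]$, as is true for $\sigma=0$. For $p_1\leq p_0$, apply the lemma with
\[
w(p)=p^{-\sigma}\min\{p/p_1,\,p_1/p\}^{2\theta}.
\]
Here $\langle u\rangle<\infty$, and $\langle p\rangle+w(p_0)\leq Cp_1^\theta$ because $p^{1-\sigma}\leq p^\theta$. Thus $\langle u\rangle\leq Cp_1^\theta$. The function $u$ is a nonnegative combination of terms $p^k(1-p)^{t-k}$ with $k<N$, so $u(p)\geq2^{-N}u(p_1)$ on $[p_1/2,p_1]$. It follows that $u(p_1)\leq Cp_1^{\sigma+\theta}$, and induction gives \eqref{eq:u}.

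Under the hypotheses of (b) we can take $\sigma_0=1$. Then $S\leq u/p=O(1)$ and $\Pr[\va k\neq N]\leq u+v\leq2u=O(p)$. Lemma \ref{lem:key} now applies with $\sigma=1$ and $w=p^{\theta-1}$, for any $\theta\in(0,\eta]$, and yields
\[
(r_1^--2\varepsilon)\,\theta\int_0^{p_0}S(p)p^{\theta-1}dp\leq\Delta p_0^\theta+C\theta .
\]
Letting $\theta\to0$ and then $\varepsilon\to0$ gives $\liminf_{p\to0}S\leq D$.

(c) This is Lemma \ref{lem:sym}.
\end{proof}

The statement concerns savings sustained as $p\to0$, and does not exclude a larger saving at particular values of $p$. For symmetric intervals at a fixed confidence level, $Nm^2$ stays bounded as $N$ grows, and \eqref{eq:Dbounds} gives $D=N-O(1)$. Thus the cost $N(1-p)/p$ suggested by the normal approximation cannot be reached for all small $p$, but it is missed by a number of realizations that is bounded in $N$.

For the values $N=30$, $m=23.7\%$ used as an example in \cite{Mendo08}, numerical evaluation of \eqref{eq:D} gives $D\approx28.5$. Out of $30/p$ realizations, a valid procedure can save $28$ on average for all small $p$, and none can save $29$.

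Condition \eqref{eq:cond} cannot be dropped. When its inequality is reversed, it pays to shorten some runs and lengthen others. Let $s^*$ be the supremum of the $s\geq0$ for which some valid procedure has $\liminf_{p\to0}p^sS(p)>0$. Clearly $s^*\leq1$.

\begin{proposition}\label{prop:power}
Let $N\geq3$ and assume \eqref{eq:range}.
\begin{itemize}
\item[(a)] If $r_\sigma^->r_\sigma^+$ for $0\leq\sigma\leq\sigma_0$, with $\sigma_0\in(0,1]$, then $s^*\leq1-\sigma_0$.
\item[(b)] If $r_\sigma^-<r_\sigma^+$ for some $\sigma\in[0,1)$, there is a valid procedure with $S(p)\geq Cp^{\sigma-1}$ for all $p\in(0,1)$.
\item[(c)] As $N$, $\mu_1$, $\mu_2$ vary subject to \eqref{eq:range}, $s^*$ takes every value in $[0,1]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) This follows from \eqref{eq:uv} and \eqref{eq:u}.

(b) Following Huber \cite{Huber13}, assign to each realization an independent exponential duration of mean $1$, and let $\va Y_i$ be the time of the $i$-th occurrence of $H$. The $p\va Y_i$ are the arrival times of a Poisson process of rate $1$, so the estimate $(N-1)/\va Y_N$ has error probabilities exactly $\bar c_1$, $\bar c_2$. For $\varepsilon>0$ let $\xi=\varepsilon p^\sigma$ and
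\[
\va V_i=\varepsilon\,\frac{\Gamma(i)}{\Gamma(i-\sigma)}\,\va Y_i^{-\sigma},
\]
with $\va V_0=\varepsilon$ if $\sigma=0$. Then $\va V_i/\xi$ is a fixed function of $p\va Y_i$, with mean $1$. Under the law weighted by it, $p\va Y_j$ is gamma with shape $j-\sigma$ for every $j\geq i$.

Let $k<N<k'$ attain $r_\sigma^-$ and $r_\sigma^+$, and take $1<\kappa<r_\sigma^+/r_\sigma^-$. Stop at the $k$-th occurrence with probability $\min\{1,\kappa\va V_k/(N-k)\}$. Otherwise go on to the $N$-th, and from there continue to the $k'$-th with probability $\min\{1,\va V_N/(k'-N)\}$. On stopping at occurrence $i\in\{k,k'\}$ return $\mu_1x_i/\va Y_i$, except that for $i=0$ the value returned is $\mu_1$ if $x_0>0$ and $0$ otherwise. On stopping at occurrence $N$ return $(N-1)e^{-\beta\min\{1,\va V_N\}}/\va Y_N$.

The quantities $c_1$, $c_2$ and $pS$ depend on $\varepsilon$ and $p$ only through $\xi$. Let $\xi\to0$. To first order, the factor containing $\beta$ moves each threshold $x\in\{a,b\}$ for $p\va Y_N$ by $-\beta\xi x^{1-\sigma}\Gamma(N)/\Gamma(N-\sigma)$. This changes $c_1$ and $c_2$ in opposite directions and leaves $c_1+\lambda M^\sigma c_2$ unchanged. By dominated convergence, the truncations at $1$ and the interactions among the three modifications contribute $o(\xi)$. Using the weighted laws above, we obtain $c_i=\bar c_i+\xi(e_i+o(1))$ with
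\[
e_1+\lambda M^\sigma e_2=\kappa\frac{R_\sigma(k)-R_\sigma(N)}{N-k}-\frac{R_\sigma(N)-R_\sigma(k')}{k'-N}=\kappa r_\sigma^--r_\sigma^+<0,
\]
and $pS=\xi(\kappa-1+o(1))$ from \eqref{eq:uv}. Choose $\beta$ so that both $e_i$ are negative. Since $\xi\leq\varepsilon$, a small $\varepsilon$ gives the claim for all $p\in(0,1)$.

(c) The value $0$ is given by Proposition \ref{prop:main}. The others follow from (a), (b) and Lemma \ref{lem:power}.
\end{proof}

The procedures above are tuned to one interval, whereas the NBMC estimate serves all the intervals in \eqref{eq:range}. That property leaves no room for improving the stopping rule.

\begin{proposition}\label{prop:all}
Suppose that, for some $\mu_0$, a procedure has $c\geq\bar c$ for all $p\in(0,1)$ and all $\mu_1=\mu_2\geq\mu_0$. Then $\va t\geq\va n$ almost surely.
\end{proposition}

\begin{proof}
Otherwise there are $t$, $k<N$ and $y>0$ such that the event $\{\va t=t,\ \va k=k,\ \hat{\va p}\notin(0,y]\}$ has positive probability, necessarily of the form $Cp^k(1-p)^{t-k}$. For $\mu_1=\mu_2=y/p$ the estimate misses the interval on this event. But then $1-\bar c=O(p^N)$ as $p\to0$, a contradiction.
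\end{proof}

\section{Conclusions}\label{sec:concl}

For the symmetric intervals covered by \cite{Mendo08}, NBMC is optimum as $p\to0$ to within fewer than $N-1$ realizations, among all procedures with the same two error bounds, and the exact constant is \eqref{eq:D}. For asymmetric intervals the answer depends on the sign of $r_\sigma^--r_\sigma^+$, and every exponent between a bounded saving and a fixed fraction of the cost occurs. The case in which this difference vanishes without becoming negative, and whether the supremum $D$ is attained, are left open.

\appendix
\section{Appendix}

The first lemma is the classical first correction to the Poisson approximation.

\begin{lemma}\label{lem:exp}
For integers $t$ with $x=pt$ in a compact subset of $(0,\infty)$, uniformly as $p\to0$,
\[
\Pr[\va n\leq t]=\gamma(N,x)+\tfrac p2(x-N+1)\phi_{N-1}(x)+O(p^2).
\]
\end{lemma}

\begin{proof}
For fixed $i$,
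\begin{align*}
\tbinom ti p^i(1-p)^{t-i}&=\phi_i(x)\left[1+\tfrac p{2x}\left(i-(i-x)^2\right)\right]+O(p^2)\\
&=\phi_i(x)-\tfrac{px}2\phi_i''(x)+O(p^2).
\end{align*}
Sum over $i<N$, using $\sum_{i<N}\phi_i(x)=1-\gamma(N,x)$ and $x\phi_{N-1}'(x)=(N-1-x)\phi_{N-1}(x)$.
\end{proof}

The next lemma is the core of the lower bound. An estimate is viewed as a test between two values of the probability, as in \cite{Dagum00,Huber13}. Here the tests are averaged over all scales, with weights close to a power of $p$, in the spirit of Blyth's method \cite{Blyth51}.

\begin{lemma}\label{lem:key}
Let a valid procedure have $S\geq0$ on $(0,Mp_0]$, with $Mp_0<1$. Assume that it is curtailed, or that $r_\sigma^->r_\sigma^+$ on $[0,\sigma_0]$, where $\sigma_0\leq1$. For a positive function $w$ on $(0,1)$ write
\[
\langle f\rangle=\int_0^{p_0}f(p)w(p)\frac{dp}p .
\]
For every sufficiently small $\varepsilon>0$ there are $\eta\in(0,1/2]$ and $C$ with the following property. If $\sigma\in[0,\sigma_0]$, $u=O(p^\sigma)$, $\ln(p^\sigma w(p))$ is an $\eta$-Lipschitz function of $\ln p$, and $\langle u\rangle<\infty$, then
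\begin{equation}\label{eq:key}
\varepsilon\langle u\rangle+(r_\sigma^--2\varepsilon)\langle pS\rangle\leq\Delta\langle p\rangle+Cw(p_0),\qquad r_\sigma^->2\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
For a curtailed procedure $v=0$, and $r_\sigma^+$ is to be read as $0$ below. By lower semicontinuity we may assume $3\varepsilon\leq r_\sigma^--r_\sigma^+$ on $[0,\sigma_0]$. Note that $v\leq u\leq N$ on $(0,Mp_0]$, and that
\begin{equation}\label{eq:w}
\langle p^2\rangle\leq\int_0^{p_0}p^\sigma w(p)\,dp\leq2w(p_0).
\end{equation}

(i) \emph{Elimination of the estimate.} Let $L_p(t,k)=p^k(1-p)^{t-k}$. The probabilities of stopping and of continuing after $t$ realizations with $k$ occurrences are $\pi_0(t,k)L_p(t,k)$ and $\pi(t,k)L_p(t,k)$, with coefficients in $[0,\binom tk]$ that do not depend on $p$. For $p\leq p_0$ put
\[
F=\min\{L_p,\lambda L_{Mp}\},\qquad B(p)=\sum_{t,k}\pi_0(t,k)F(t,k).
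\]
The events defining $c_1$ at $p$ and $c_2$ at $Mp$ are $\hat{\va p}>p\mu_1$ and $\hat{\va p}<p\mu_1$. The atoms of $\hat{\va p}$ form a countable set that does not depend on the parameter. Hence, for almost every $p$,
\[
B(p)\leq c_1(p)+\lambda c_2(Mp)\leq\bar c_1+\lambda\bar c_2 .
\]

Let $B_0$ be the function $B$ of NBMC, and let $\Lambda=\lambda L_{Mp}/L_p$. For $k=N$, $\Lambda$ decreases in $t$, and the last $t$ with $\Lambda\geq1$ satisfies $pt=a+O(p)$. For this $t$, $B_0=\Pr_p[\va n\leq t]+\lambda\Pr_{Mp}[\va n>t]$. The derivative of $\gamma(N,x)-\lambda\gamma(N,Mx)$ vanishes at $a$, so Lemma \ref{lem:exp} gives $B_0=\bar c_1+\lambda\bar c_2-\Delta p+O(p^2)$. With \eqref{eq:w},
\begin{equation}\label{eq:upper}
\langle B-B_0\rangle\leq\Delta\langle p\rangle+Cw(p_0).
\end{equation}

(ii) \emph{Effect of each realization.} Considering $\Lambda\leq1$ and $\Lambda>1$ separately, one finds
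\begin{gather*}
F(t,k)-F(t+1,k)-F(t+1,k+1)=pL_p(t,k)\chi,\\
\chi=\left(M\Lambda-1-(\Lambda-1)^+/p\right)^+ .
\end{gather*}
Here $0\leq\chi\leq M-1$, and $\chi=0$ unless $M\Lambda>1$. Since $\pi_0(t,k)+\pi(t,k)=\pi(t-1,k)+\pi(t-1,k-1)$ for $t\geq1$, telescoping gives
\[
B=\min\{1,\lambda\}-p\sum_{t,k}\pi L_p\chi .
\]
The remainder after $t$ steps is at most $\Pr[\va t>t]$, and so vanishes in the limit.

For NBMC, $\pi=\binom tk$ if $k<N$ and $\pi=0$ otherwise. Put $\nu=\binom tk-\pi$ for $k<N$ and $\nu=\pi$ for $k\geq N$, and let
\[
u_k(p)=p\sum_t\nu L_p,\qquad d_k(p)=p\sum_t\nu L_p\chi .
\]
Then
\begin{equation}\label{eq:BB}
B-B_0=\sum_{k<N}d_k-\sum_{k\geq N}d_k .
\end{equation}
As $p\sum_t\pi L_p=\Pr[\va k>k]$, we have $u_k=\Pr[\va k\leq k]$ for $k<N$ and $u_k=\Pr[\va k>k]$ for $k\geq N$. The former terms are nondecreasing in $k$ and add up to $u$. The latter are nonincreasing and add up to $v$. If $\sigma>0$, then $u_0$ is a nonincreasing function of $p$ that tends to $0$ as $p\to0$, whence $u_0=d_0=0$. Only indices $k\geq\sigma$ are therefore present. Summation by parts in \eqref{eq:rpm} gives, for any $k_1\geq N$,
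\begin{equation}\label{eq:abel}
\sum_{\sigma\leq k<N}r_\sigma(k)\langle u_k\rangle\geq r_\sigma^-\langle u\rangle,\qquad
\sum_{k=N}^{k_1}r_\sigma(k)\langle u_k\rangle\leq r_\sigma^+\langle v\rangle .
\end{equation}

(iii) \emph{Large $k$.} Let $p'=(1+M)p/2$ and $\rho=2\sqrt M/(1+M)<1$. The inequality between geometric and arithmetic means gives $\sqrt{L_pL_{Mp}}\leq\rho^kL_{p'}$. Since $\chi\leq(M-1)\sqrt{M\Lambda}$, it follows that $d_k(p)\leq C\rho^ku_k(p')$. Also $w(p)\leq M^2w(p')$. We can thus fix $k_1$, independently of $\sigma$, $\eta$ and $w$, so that
\begin{equation}\label{eq:tail}
\sum_{k>k_1}\langle d_k\rangle\leq\tfrac\varepsilon2\langle v\rangle+Cw(p_0).
\end{equation}
The last term accounts for $p_0<p'\leq Mp_0$.

(iv) \emph{Bounded $k$.} For fixed $k\leq k_1$, as $t\to\infty$ and $\eta\to0$,
\begin{equation}\label{eq:ratio}
\frac{\int_0^{p_0}wL_p\chi\,dp}{\int_0^{p_0}wL_p\,dp}-r_\sigma(k)\to0,
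\end{equation}
uniformly in $w$ and in $\sigma\leq\min\{k,1\}$. To see this, it suffices to consider sequences along which $\sigma$ converges. Substitute $p=x/t$ and divide both integrals by $w(1/t)t^{-k-1}$. The integrand in the denominator tends to $x^{k-\sigma}e^{-x}$, and for $t\geq2k$ it is at most $(x^{-1/2}+x^{k+1/2})e^{-x/2}$. Furthermore $\Lambda\to\lambda M^ke^{-(M-1)x}$. So, almost everywhere, $\chi$ tends to $e^{(M-1)(x_{k+1}-x)}-1$ on $(x_k,x_{k+1})$ and to $0$ elsewhere. Dominated convergence and \eqref{eq:r} give \eqref{eq:ratio}.

Choose $\eta$ and $t_0$ so that \eqref{eq:ratio} is at most $\varepsilon/2$ in absolute value for $t\geq t_0$ and $k\leq k_1$. The finitely many terms with $t<t_0$ contribute at most $Cw(p_0)$, by $L_p\leq p^\sigma$ and \eqref{eq:w}. Hence
\[
\left|\langle d_k\rangle-r_\sigma(k)\langle u_k\rangle\right|\leq\tfrac\varepsilon2\langle u_k\rangle+Cw(p_0),\qquad\sigma\leq k\leq k_1 .
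\]
Together with \eqref{eq:BB}--\eqref{eq:tail}, this yields
\[
\langle B-B_0\rangle\geq(r_\sigma^--\varepsilon)\langle u\rangle-(r_\sigma^++\varepsilon)\langle v\rangle-Cw(p_0).
\]
Since $r_\sigma^++\varepsilon\leq r_\sigma^--2\varepsilon$, \eqref{eq:key} follows from \eqref{eq:uv} and \eqref{eq:upper}.
\end{proof}

\begin{lemma}\label{lem:sym}
If $N\geq3$ and $\mu_1=\mu_2=1+m$ satisfy \eqref{eq:range}, then \eqref{eq:cond} holds, $r_1^-=r_1(N-1)$, and \eqref{eq:Dbounds} holds.
\end{lemma}

\begin{proof}
Let $\ell=\ln(1+m)$. From \eqref{eq:range}, $\ell\geq-\ln(1-N^{-1/2})$. We have
\[
\alpha=\ell\coth\ell-\ell=\frac{\ell e^{-\ell}}{\sinh\ell},\qquad h=\frac a\alpha=(N-1)\frac{\sinh\ell}\ell>N-1 .
\]
Put $\tau=h-N>-1$. For $k+\tau\geq0$, \eqref{eq:r} becomes
\[
r_\sigma(k)=\alpha\int_0^1f_k(y)(M^{1-y}-1)\,dy,\qquad f_k(y)=\phi_{k-\sigma}(\alpha(k+\tau+y)).
\]
The first two assertions are proved separately for the two signs of $\tau$.

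(i) Let $\tau\geq0$, so that $\ell/\sinh\ell\leq1-1/N$. We first note that
\begin{equation}\label{eq:coth}
\ell\coth\ell-1\geq\ln\frac{N-1}{N-2}.
\end{equation}
Indeed, power series show that $\ell\cosh\ell-\sinh\ell\geq2(\sinh\ell-\ell)$. The left-hand side of \eqref{eq:coth} is thus at least $2/N$, which is at least $1/(N-2)$ for $N\geq4$. For $N=3$ we have $\ell>1.6$, and it exceeds $0.73>\ln2$.

With $j=k-\sigma$ and $g=\sigma+\tau+y\geq0$, write $f_k(y)=\phi_j(j)e^{-G(j)}$, where
\[
G(j)=j\ln\frac j{\alpha(j+g)}+\alpha(j+g)-j,\qquad G(0)=\alpha g .
\]
The function $G$ is convex, and $\phi_j(j)$ is strictly decreasing for $j\geq0$. At $j^*=N-1-\sigma\geq N-2$ we have $\alpha(j^*+g)\leq a=(N-1)e^{-\ell}$, so \eqref{eq:coth} gives $G(j^*)\geq G(0)$. Hence $G\leq G(j^*)$ on $[0,j^*]$, and $G$ is nondecreasing beyond $j^*$. It follows that $r_\sigma^-=r_\sigma(N-1)>r_\sigma(N)=r_\sigma^+$.

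(ii) Let $\tau<0$. For $k\geq1$ put $j=k-\sigma\in[k-1,k]$ and $z=k+\tau+y\in(k-1,k+1)$. Then
\[
\frac{f_{k+1}(y)}{f_k(y)}=\alpha e^{-\alpha}Q(j,z),\qquad Q(j,z)=\frac{(z+1)^{j+1}}{(j+1)z^j}.
\]
The inequality $xe^{1-x}\leq1$ at $x=\ell\coth\ell$ gives
\[
\alpha e^{1-\alpha}\leq\frac1{\cosh\ell}\leq\frac1q,\qquad q=1+\frac1{2(N-\sqrt N)} .
\]

The function $\ln Q$ is convex in $j$. As a function of $z$ it decreases for $z<j$ and increases for $z>j$. For $k\geq2$ it is therefore bounded by its values at three corners. From $1/(x+1)<\ln(1+1/x)<\frac12(1/x+1/(x+1))$, these satisfy $\ln Q(k,k+1)<1$ and
\begin{align*}
\ln Q(k-1,k+1)&<1-\frac1{k+2}+\frac1{2k},\\
\ln Q(k,k-1)&<1-\frac1{k+1}+\frac1{2(k-1)} .
\end{align*}
Together with $Q(2,1)=8/3$, this shows that $Q<e$. Thus $r_\sigma(k)\geq q\,r_\sigma(k+1)$ for $k\geq2$, and $r_\sigma^+=r_\sigma(N)$.

For $k=1$, $Q\leq\max\{z+1,(z+1)^2/(2z)\}$ with $1+\tau\leq z\leq2$. Since $\ell\geq N^{-1/2}+1/(2N)$, we have $1+\tau\geq(N-1)\ell^2/6\geq1/6$, and so $Q\leq49/12$. For $N=3$ we have $\ell>0.86$ and $1+\tau>1/4$, and so $Q\leq25/8$. Thus $r_\sigma(1)\geq\omega q\,r_\sigma(2)$, with $\omega=0.86$ for $N=3$ and $\omega=0.66$ otherwise. Consequently
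\[
\sum_{k=1}^{N-1}\frac{r_\sigma(k)}{r_\sigma(N)}\geq\sum_{i=1}^{N-2}q^i+\omega q^{N-1}>N .
\]
The last inequality is checked directly for $N=3$, where $q>1.39$, and for $N=4$, where $q=1.25$. For $N\geq5$, Bernoulli's inequality bounds the middle expression below by $N-1.34+(1+N^{-1/2})(N-0.68)/4>N$.

This shows that the terms $k=0,1$ in the minimum defining $r_\sigma^-$ exceed $r_\sigma(N)$. The other terms do so by monotonicity, and \eqref{eq:cond} holds. For $\sigma=k=1$ we have $Q\leq2+y$, and the weight $f_1(y)(M^{1-y}-1)$ is decreasing, so the weighted mean of $Q$ is at most $5/2<e$. Hence $r_1(1)>r_1(2)$, and $r_1^-=r_1(N-1)$.

(iii) It remains to prove \eqref{eq:Dbounds}. Substituting $x=a-\alpha y$ in $r_1(N-1)$ gives
\[
D=\frac{(N-1)\sinh^2\ell}{\int_0^12\ell\sinh(\ell y)W(y)\,dy},\qquad W(y)=\left(1-\frac yh\right)^{N-2}e^{y\ell\coth\ell}.
\]
The quotient would equal $N-1$ if $W(y)$ were $\cosh(\ell y)$. Since $h>N-1$, the quantity $(N-2)\ln(1-y/h)$ lies between $-(N-1)y/h$ and $-(N-2)y/h$. Therefore
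\[
y\ell\tanh\frac\ell2\leq\ln W(y)\leq y\ell\tanh\frac\ell2+\frac yh<\frac{m^2}2+\frac1{N-1}.
\]
For $z>0$ we have $z\tanh(z/2)>\ln\cosh z$: with $\vartheta=\tanh(z/2)$, the derivative of the left-hand side exceeds $\vartheta(2-\vartheta^2)\geq2\vartheta/(1+\vartheta^2)=\tanh z$. Thus $W(y)>\cosh(\ell y)$ for $y>0$, and $D<N-1$. The upper bound on $W$, with $\cosh(\ell y)\geq1$, gives $D>(N-1)e^{-m^2/2-1/(N-1)}$, which implies the other inequality.
\end{proof}

\begin{lemma}\label{lem:power}
For each $\sigma^*\in(0,1)$ there are $N$, $\mu_1$, $\mu_2$ satisfying \eqref{eq:range} such that $r_\sigma^--r_\sigma^+$ is positive on $[0,\sigma^*)$ and negative on $(\sigma^*,1]$. There are also such parameters with $r_0^-<r_0^+$.
\end{lemma}

\begin{proof}
We use the bounds $\ln(x-\frac12)<\psi(x)<\ln x$, $x>\frac12$, for $\psi=\Gamma'/\Gamma$. Fix $N$ so large that $a_0>1$ and
\begin{align}
\phi_{N-\sigma}(a_0)&>1/(N-1)&&\text{for }\sigma\in\{0,\sigma^*\},\label{eq:N1}\\
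(N-1)\phi_{N-\sigma^*}(a)&\geq N\phi_N(a)&&\text{for }0<a\leq a_0.\label{eq:N2}
\end{align}
This is possible because $\phi_{N-\sigma}(a_0)\sim(2\pi eN)^{-1/2}$ by Stirling's formula, and $\ln(\phi_{N-\sigma^*}(a)/\phi_N(a))\geq\sigma^*\ln((N-\frac12)/a_0)\sim\sigma^*/\sqrt N$. For $0\leq\sigma<1$ we also have
\begin{equation}\label{eq:sum}
\sum_{k=1}^{N-1}\phi_{k-\sigma}(a)=\gamma(1-\sigma,a)-\gamma(N-\sigma,a)<1-\gamma(N,a)=\sum_{k=0}^{N-1}\phi_k(a).
\end{equation}

Take $a\in[1,a_0]$ and $M$ as the free parameters, and let $M\to\infty$. Then \eqref{eq:range} eventually holds, $\alpha\to0$, and \eqref{eq:r} integrates $\phi_{k-\sigma}$ against a measure of mass $1-\alpha$ on $[x_k,x_{k+1}]$. Since $\max_x\phi_j(x)\to0$ as $j\to\infty$, we get $r_\sigma(k)\to\phi_{k-\sigma}(a)$ uniformly in $k$ and $a$. In particular $r_\sigma^+\to\phi_{N-\sigma}(a)$.

For large $M$ and $a=a_0$, \eqref{eq:N1} and \eqref{eq:sum} give $r_\sigma^-<r_\sigma^+$ for $\sigma\in\{0,\sigma^*\}$. This proves the second assertion. For $a=1$ the sequence $\phi_{k-\sigma^*}(1)$, $k\geq1$, is strictly decreasing, so $r_{\sigma^*}^->r_{\sigma^*}^+$. By continuity we can choose $a$, depending on $M$, with $r_{\sigma^*}^-=r_{\sigma^*}^+$.

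For $k\geq1$, the derivative of $\ln r_\sigma(k)$ with respect to $\sigma$ is $\psi(k+1-\sigma)-\ln x$ for some $x\in[x_k,x_{k+1}]$. For $k<N$ this is less than $\ln((N-\sigma)/x_1)$. For $k\geq N$ and large $M$ it is greater than
\[
\ln\frac{k+\frac12-\sigma}{x_1+k\alpha}\geq\ln\frac{N+\frac12-\sigma}{x_1+N\alpha}>\ln\frac{N-\sigma}{x_1}.
\]
Hence the ratio of any average in $r_\sigma^+$ to any average in $r_\sigma^-$ with $k\geq1$ is strictly increasing on $[0,1]$. This gives the required signs, except for the term $k=0$ in $r_0^-$. For that term, \eqref{eq:N2} and the choice of $a$ give, as $M\to\infty$,
\[
Nr_0^+\leq(N-1)r_{\sigma^*}^++o(1)=(N-1)r_{\sigma^*}^-+o(1)\leq\sum_{k=1}^{N-1}\phi_{k-\sigma^*}(a)+o(1).
\]
The gap in \eqref{eq:sum} is bounded away from $0$ for $a\in[1,a_0]$. Thus $Nr_0^+<\sum_{k=0}^{N-1}r_0(k)$ for large $M$, which completes the proof.
\end{proof}

\begin{thebibliography}{11}

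\bibitem{Mendo06}
L.~Mendo and J.~M. Hernando, ``A simple sequential stopping rule for Monte Carlo simulation,'' \emph{IEEE Trans. Commun.}, vol.~54, no.~2, pp.~231--241, 2006.

\bibitem{Haldane45}
J.~B.~S. Haldane, ``On a method of estimating frequencies,'' \emph{Biometrika}, vol.~33, pp.~222--225, 1945.

\bibitem{Mendo08}
L.~Mendo and J.~M. Hernando, ``Improved sequential stopping rule for Monte Carlo simulation,'' \emph{IEEE Trans. Commun.}, vol.~56, 2008; arXiv:0809.4047.

\bibitem{Mendo10}
L.~Mendo and J.~M. Hernando, ``Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling,'' \emph{Bernoulli}, vol.~16, no.~2, pp.~493--513, 2010.

\bibitem{Mendo12}
L.~Mendo, ``Asymptotically optimum estimation of a probability in inverse binomial sampling under general loss functions,'' arXiv:1001.3084.

\bibitem{Dagum00}
P.~Dagum, R.~Karp, M.~Luby, and S.~Ross, ``An optimal algorithm for Monte Carlo estimation,'' \emph{SIAM J. Comput.}, vol.~29, no.~5, pp.~1484--1496, 2000.

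\bibitem{Huber13}
M.~Huber, ``An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative error distribution independent of the mean,'' arXiv:1309.5413.

\bibitem{Kiefer57}
J.~Kiefer, ``Invariance, minimax sequential estimation, and continuous time processes,'' \emph{Ann. Math. Statist.}, vol.~28, pp.~573--601, 1957.

\bibitem{Huber22}
M.~Huber, ``Tight relative estimation in the mean of Bernoulli random variables,'' arXiv:2210.12861.

\bibitem{Stevens50}
W.~L. Stevens, ``Fiducial limits of the parameter of a discontinuous distribution,'' \emph{Biometrika}, vol.~37, pp.~117--129, 1950.

\bibitem{Blyth51}
C.~R. Blyth, ``On minimax statistical decision procedures and their admissibility,'' \emph{Ann. Math. Statist.}, vol.~22, pp.~22--42, 1951.

\end{thebibliography}
\end{document}
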